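# When is an incremental propensity score curve a policy effect? A branching-process threshold for difference-in-differences under interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when difference-in-differences estimands indexed by a cluster incremental propensity score (CIPS) multiplier $\delta$ are the effects of an actual reassignment of treatment. Under configuration-specific parallel trends, a reassignment has identified effects exactly when it only withdraws whole connected groups of treated units. Under partial interference, such a reassignment can generate the CIPS allocation if and only if $\delta=1$ or $\delta$ is at most the extinction probability of an associated branching process. The same threshold is asymptotically sharp on networks of any size in which unlinked units share few treated neighbors. On an arbitrary network, every $\delta\le1$ is attainable if each neighborhood contains at most $1/e$ treated units in expectation, and this constant cannot be raised to $0.459$.

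## 1. Introduction

Difference-in-differences (DID) is attractive because it lets units select into treatment on unobservables, including their own gains. Households in which one spouse claims a pension may respond differently from households in which both do. Under interference, parallel trends accordingly identifies the effect of a treatment configuration only for those who ended up in it. Li and Matsushita (2026) average these effects with the weights of a cluster incremental propensity score (CIPS) policy (Kennedy, 2019; Lee et al., 2025), which multiplies every unit's odds of treatment by $\delta$. As they note, the subpopulation changes with the configuration. Varying $\delta$ therefore reweights groups of clusters, and it is not evident that any intervention on a given population would produce the same numbers.

This paper studies when one does. We consider every randomized rule that converts the factual treatments into the CIPS allocation, and we add no parallel-trends restriction. We allow a known interference network within each cluster. The complete network is the model of Li and Matsushita (2026).

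There are three contributions. First, we show that a rule has identified effects exactly when it keeps or withdraws whole connected components of treated units. On the complete network, such a rule exists if and only if $\delta\in(0,\xi]\cup\{1\}$, where $\xi$ is a Galton–Watson extinction probability. Once a cluster has more than one treated member in expectation, deep cuts can be evaluated but small changes cannot. Second, our main result shows that the same threshold is asymptotically sharp whenever unlinked units share few treated neighbors, with an error bound free of the network's size. Third, we give two sufficient conditions for exact evaluation on every network. One has a constant within $25\%$ of the best possible, which we do not determine.

Two literatures are relevant. The first concerns the interpretation of weighted effects. Callaway et al. (2024) explain why dose-specific effects on the treated are not comparable across doses. Jetsupphasuk et al. (2025) obtain a policy interpretation for their weighted averages by strengthening parallel trends. Poirier and Słoczyński (2024) represent weighted estimands as effects on randomly thinned subpopulations. The closest work is Levis et al. (2024), from whom we take the idea of treating a stochastic policy as a coupling. They show, without interference, that maximal couplings minimize worst-case bounds. Our complete-network result is a short application of that idea. On other networks, one coupling must serve many overlapping neighborhoods at once, and different constructions are needed.

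The second literature concerns random graphs. By the duality principle, deleting the giant component of a supercritical Erdős–Rényi graph leaves what is essentially a subcritical one (Alon and Spencer, 2016). The principle fails for lattice site percolation (van der Hofstad and Redig, 2006). Our question amounts to asking when site percolation can be turned into site percolation of lower density by deleting whole clusters. We are not aware of earlier results on that question.

Section 2 introduces the model and Section 3 the identification criterion. Section 4 contains the threshold results, Section 5 applies them to a pension study, and Section 6 concludes. Notation and proofs are in the appendices.

## 2. Set-up

### 2.1. Data structure

Clusters are independent and identically distributed, and we suppress the cluster index. A cluster has a bounded number $N$ of members, outcomes $Y_{j1},Y_{j2}$, period-2 treatments $A$, and baseline covariates $X$. The covariates include $N$ and an undirected network on the members. We identify a treatment vector with its set of treated members and write $\Delta Y_j=Y_{j2}-Y_{j1}$.

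The neighborhood $\mathcal N_j$ consists of $j$ and the units linked to it. For a set $a$, let $\mathcal C(a)$ be the connected components of the network restricted to $a$. Write $b\preceq a$ if $b$ is a possibly empty union of members of $\mathcal C(a)$. On the complete network this means $b\in\{a,\emptyset\}$.

### 2.2. Potential outcomes and the CIPS policy

Let $Y_{jt}(a)$ be the potential outcomes, assumed integrable, and let $q_j(x)=\mathbb P(j\in A\mid X=x)$. Suppressing $x$, the CIPS allocation is
$$
\mu_\delta(a)=\prod_{j\in a}q_{j,\delta}\prod_{j\notin a}(1-q_{j,\delta}),
\qquad q_{j,\delta}=\frac{\delta q_j}{1-q_j+\delta q_j}.
$$
A *$\delta$-policy* is a set $B$, generated from $(A,X)$ and an independent lottery, whose law given $X$ is $\mu_\delta$. For example, one can redraw all treatments afresh. When $\delta<1$, one can instead cancel each treatment independently.

### 2.3. The causal estimands

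For $j\in a$, the individual direct and spillover effects are
$$
D_j^{DATT}(a)=Y_{j2}(a)-Y_{j2}(a\setminus j),\qquad
D_j^{SATT}(a)=Y_{j2}(a\setminus j)-Y_{j2}(\emptyset).
$$
For $\bullet\in\{DATT,SATT\}$, put $\theta_j^\bullet(a,X)=\mathbb E[D_j^\bullet(a)\mid A=a,X]$. Averages over units and over the covariates of the treated are written
$$
\langle h_j\rangle=\mathbb E\Big[\frac1N\sum_{j=1}^N\frac{q_j(X)}{\mathbb P(j\in A\mid N)}\,h_j(X)\Big].
$$
The estimands of Li and Matsushita (2026), and the effects of a $\delta$-policy on those it treats, are respectively
$$
\tau^\bullet(\delta)=\Big\langle\sum_{a\ni j}\frac{\mu_\delta(a)}{q_{j,\delta}}\,\theta_j^\bullet(a,X)\Big\rangle,
\qquad
\psi^\bullet(B)=\big\langle\mathbb E[D_j^\bullet(B)\mid j\in B,X]\big\rangle .
$$
They use the same covariate weights and the same distribution of peer treatments. Remark 1 treats the alternative of keeping the factually treated as the target population.

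### 2.4. Relation to the literature

Under unconfoundedness, as in Lee et al. (2025), every $\delta$-policy satisfies $\psi^\bullet(B)=\tau^\bullet(\delta)$. Under parallel trends, $\tau^\bullet(\delta)$ is the analogue of the average stochastic *local* dose effect of Jetsupphasuk et al. (2025). Its weights are nonnegative, so it is a subpopulation effect in the sense of Poirier and Słoczyński (2024). We require more: the policy must reproduce the whole CIPS allocation, and the consequences of each withdrawal for other units must be counted.

## 3. Identification

Let $m_j(a,X)=\mathbb E[\Delta Y_j\mid A=a,X]$.

**Assumption 1.**

(i) (Consistency and no anticipation) $Y_{j2}=Y_{j2}(A)$, and $Y_{j1}=Y_{j1}(a)$ for every $a$.

(ii) (Conditional parallel trends) For $j\in a$ and $b\in\{a\setminus j,\emptyset\}$,
$$
\mathbb E[Y_{j2}(b)-Y_{j1}\mid A=a,X]=m_j(b,X).
$$

(iii) (Assignment) Given $X$, $A$ has law $\mu_1$, and $0<q_j<1$.

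(iv) (Neighborhood interference) $Y_{j2}(a)$ and $m_j(a,X)$ depend on $a$ only through $a\cap\mathcal N_j$.

Parts (i)–(iii) are assumed by Li and Matsushita (2026), and part (iv) is vacuous on the complete network. They give $\theta_j^{DATT}(a)=m_j(a)-m_j(a\setminus j)$ and $\theta_j^{SATT}(a)=m_j(a\setminus j)-m_j(\emptyset)$.

Call a unit $j\in B$ *disturbed* if $B\cap\mathcal N_j\ne A\cap\mathcal N_j$, and let
$$
u_j=\mathbb P(j\text{ is disturbed}\mid j\in B,X).
$$

**Proposition 1 (Identification).** Under Assumption 1, the following are equivalent for a $\delta$-policy $B$:

(a) $\psi^{DATT}(B)$ and $\psi^{SATT}(B)$ are both identified;

(b) $\langle u_j\rangle=0$;

(c) $B\preceq A$ almost surely.

When they hold, $\psi^\bullet(B)=\tau^\bullet(\delta)$ for both effects.

More generally, suppose that $\mathbb E[D_j^\bullet(b)\mid A,X]\in[\underline\theta,\overline\theta]$ whenever $j\in b$. Then every $\delta$-policy satisfies
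$$
|\psi^\bullet(B)-\tau^\bullet(\delta)|\le(\overline\theta-\underline\theta)\langle u_j\rangle. \tag{1}
$$
For the direct effect, the sharp identified set is an interval whose length is the right-hand side of (1).

**Example 1 (A linear DID model with selection on gains).** Take two-member households with $q_1=q_2=0.7$ and
$$
Y_{jt}(b)=\alpha_j+\nu_t+\beta_j\mathbf 1\{j\in b,\ t=2\}.
$$
Let $\beta_j=0.58$ for the type of member who enrolls alone, and $\beta_j=-0.42$ for everyone else. Assumption 1 holds and there is no interference at all. Yet $\tau^{DATT}(\delta)=0.58-q_{j,\delta}$, which equals $-0.12$ at $\delta=1$ and about $+0.04$ at $\delta=1/2$.

At $\delta=1/2$ each member is treated with probability $7/13$, while only a fraction $0.21$ of members have a positive coefficient. Every such allocation, even one chosen with knowledge of $\beta_j$, has an effect on the treated of at most $0.21/(7/13)-0.42=-0.03$. The curve thus has the opposite sign from every policy it could describe.

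## 4. Evaluable policies

We now fix $X=x$. Call $\delta$ *evaluable* if some coupling of $A\sim\mu_1$ and $B\sim\mu_\delta$ has $B\preceq A$. The couplings below solve finite linear programs and can be chosen measurably in $x$. Define
$$
G_j(s)=\prod_{k\in\mathcal N_j}(1-q_k+sq_k),\qquad
\lambda=\max_j\sum_{k\in\mathcal N_j}q_k .
$$
Let $\xi_j$ be the smallest root of $G_j(s)=s$ in $[0,1]$, and let $\xi=\min_j\xi_j$. Then $\xi_j$ is the extinction probability of a Galton–Watson process with offspring count $|A\cap\mathcal N_j|$. By convexity, $\xi=1$ if and only if $\lambda\le1$. For $\delta<1$, the inequalities $\delta\le\xi_j$ and $\delta\le G_j(\delta)$ are equivalent.

**Theorem 1 (The extinction threshold).**

(i) On any network, every $\delta$-policy satisfies
$$
u_j\ \ge\ u_j^*(\delta):=\mathbb E\Big[\big(1-G_j(\delta)\,\delta^{-|B\cap\mathcal N_j|}\big)_+\,\Big|\,j\in B\Big].
$$
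Moreover, $u_j^*(\delta)=0$ if and only if $\delta\in(0,\xi_j]\cup\{1\}$.

(ii) On the complete network, one policy attains $u_j^*(\delta)$ for all $j$. The evaluable set is therefore $(0,\xi]\cup\{1\}$.

For $\delta\le\xi$, the policy in (ii) leaves a cluster with $A\neq\emptyset$ untouched with probability $\delta^{|A|}/G_j(\delta)$, and otherwise withdraws all its treatments. If $\delta\le\xi$ for almost every $x$, the estimator and confidence interval of Li and Matsushita (2026) apply to this policy without change. For other $\delta$, the theorem and Proposition 1 give the shortest identified interval for the direct effect that any $\delta$-policy can have.

The obstruction near $\delta=1$ is simple. When $\lambda>1$, a small cut in the odds makes it *more* likely that some unit is treated alone. The extra lone recipients must come from other configurations, and the data do not reveal how they would fare alone.

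**Remark 1 (A fixed treated population).** On the complete network with $N\ge2$, one could instead condition on $j\in A$ and reassign only the peers. The proof of Proposition 1 then shows that the direct effect is identified only if no peer is reassigned, which forces $\delta=1$.

For the spillover effect, the data and Assumption 1 are unaffected if a constant is added to $Y_{j2}(b)$ whenever $j\in A\setminus b$ and $b\notin\{A\setminus j,\emptyset\}$. That effect is therefore identified exactly when $B\setminus j\in\{A\setminus j,\emptyset\}$. Applying Theorem 1 to the $N-1$ peers gives the same threshold, with the number of treated peers as the offspring count.

### 4.1. Networks with little overlap

Theorem 1(i) examines one neighborhood at a time. On a general network the component of $j$ reaches beyond $\mathcal N_j$, and withdrawing components creates dependence among treatments that must end up independent. The relevant measure of overlap is
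$$
\kappa=\max_{j\ne k\text{ unlinked}}\ \sum_{l\in\mathcal N_j\cap\mathcal N_k}q_l ,
$$
the largest expected number of treated neighbors shared by two unlinked units. We set $\kappa=0$ on the complete network.

**Theorem 2 (Sufficiency of the threshold on networks).** For every $\delta,c\in(0,1)$ there is a function $\varepsilon_{\delta,c}$, with $\varepsilon_{\delta,c}(\kappa)\to0$ as $\kappa\to0$, that has the following property. On any finite network with $\max_jq_j\le1-c$ and $\delta\le\xi$, some $\delta$-policy satisfies
$$
\max_j u_j\le\varepsilon_{\delta,c}(\kappa).
$$

The policy has exactly the CIPS allocation, and the bound depends on neither the number of units nor their degrees. By (1), both CIPS curves are then within $(\overline\theta-\underline\theta)\varepsilon_{\delta,c}(\kappa)$ of the effects of a single policy.

**Example 2 (Regular networks).** Consider $d$-regular networks with $d\to\infty$ and $q_j=\lambda/(d+1)$, in which unlinked units have $o(d)$ common neighbors. Let $\xi_\infty$ be the smallest root of $s=e^{\lambda(s-1)}$.

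If $\delta<\xi_\infty$, Theorem 2 gives policies with $\max_ju_j\to0$. If $\delta>\xi_\infty$ and $\delta\ne1$, Theorem 1 gives, for every sequence of policies,
$$
\liminf\ \min_j u_j\ge\mathbb E\big(1-e^{\lambda(\delta-1)}\delta^{-1-Z}\big)_+>0,\qquad Z\sim\text{Poisson}(\lambda\delta).
$$
Without short cycles, the construction keeps a small component $\gamma$ with probability close to $(\delta e^{\lambda(1-\delta)})^{|\gamma|}$. At the threshold this equals one, so only the large components are withdrawn, as in the duality principle.

**Remark 2 (A condition on overlap is needed).** Take the complete bipartite network with $d$ units per side, $q_j=\lambda/(d+1)$ and $\log2<\lambda\le1$. Let $\delta=(\log 2)/\lambda$, which is below $\xi=1$. Let $\mathcal E$ be the family of nonempty subsets of the first side. As $d\to\infty$,
$$
\mu_\delta(\mathcal E)-\mu_1(\mathcal E)\to\tfrac14-e^{-\lambda}(1-e^{-\lambda})>0 .
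$$
If $B\in\mathcal E$ and $A\notin\mathcal E$, every unit of $B$ is disturbed. Hence $\sum_jq_{j,\delta}u_j$ stays away from zero. Since $\sum_jq_{j,\delta}\to2\log2$, so does $\max_ju_j$.

### 4.2. Exact evaluation on arbitrary networks

**Theorem 3 (Exact evaluation).**

(i) If $\lambda\le1/e$, then every $\delta\in(0,1]$ is evaluable on any network. The policies can be nested, with $B_\delta\preceq B_{\delta'}$ for $\delta\le\delta'\le1$.

(ii) For every $\lambda_0>\log\{e/(e-1)\}\approx0.4587$, there is a network with equal propensities and $\lambda<\lambda_0$ on which no $\delta<1$ sufficiently close to one is evaluable.

(iii) On any network with maximum degree $d\ge1$, a multiplier $\delta<1$ is evaluable if
$$
\delta\le\frac{\min_jG_j(\delta)}{e(d^2+1)}.
$$

Part (i) gives a single gradual phase-out whose effects trace both curves over all of $(0,1]$. Part (iii) covers dense take-up. It differs from the necessary condition $\delta\le\min_jG_j(\delta)$ by a polynomial factor, whereas $\min_j G_j(\delta)$ is exponentially small in $d$ when propensities are bounded away from zero.

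## 5. Application: social pensions in rural China

Li and Matsushita (2026) study $2{,}335$ households, of which $882$ have two sample members and the rest have one. Take-up is $69.5\%$, and they report the curves for $\delta\in[0.5,2]$. In a two-member household,
$$
\xi=\min\Big\{1,\frac{(1-q_1)(1-q_2)}{q_1q_2}\Big\}.
$$
As an illustration, set every propensity to $0.695$. Then $\xi=0.19$, so $\delta=1$ is the only evaluable point of the reported range for these households. This calibration is not a reanalysis. It ignores covariates and the strong concordance of take-up within households in their sample.

**Table 1.** Smallest attainable disturbance probability $u_j^*(\delta)$ at $q_j=0.695$.

| $\delta$ | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| One member | 0 | 0 | 0 | 0.10 | 0.15 |
| Two members | 0.07 | 0.03 | 0 | 0.15 | 0.23 |
| All households | 0.03 | 0.01 | 0 | 0.12 | 0.18 |

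Their estimate at $\delta=1$ is unaffected. Their estimated direct effect moves by $0.004$ across the range. If conditional direct effects are allowed to vary over a band of width $0.05$, the identified interval at $\delta=2$ has length at least $0.009$. In this calibration, the movement of the curve is smaller than the ambiguity about the effect of an expansion.

## 6. Discussion

Under parallel trends alone, the policy content of a CIPS curve is governed by an extinction probability. It depends only on the propensity scores and the network, so it can be reported alongside the curve. The evaluable policies are lotteries over groups of recipients. A subsidy with the same take-up rates would select different recipients and would need further assumptions.

Two mathematical questions remain. The best constant in Theorem 3(i) lies between $1/e$ and $\log\{e/(e-1)\}$, and we do not know its value. The function $\varepsilon_{\delta,c}$ supplied by our proof tends to zero slowly, and its optimal rate is open.

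## Appendix A. Notation

| Symbol | Definition |
|---|---|
| $\gamma,\eta$ | Nonempty connected sets of units |
| Separated sets | Sets that are disjoint and have no link between them |
| $\mathcal N(b)$, $\partial b$ | $\bigcup_{j\in b}\mathcal N_j$ and $\mathcal N(b)\setminus b$ |
| $r_k$, $z_k$ | $q_{k,s}$ and its odds $r_k/(1-r_k)$, at a multiplier $s\in(0,1]$ |
| $y(b)$, $y^b$ | $\sum_{k\in b}y_k$ and $\prod_{k\in b}y_k$ for a vector $y$; thus $\mu_s(a)\propto z^a$ |
| $\nabla_\gamma f(a)$ | $f(a)-f(a\setminus\gamma)$ |
| $a^{(k)}$ | The set $a$ without its components $\gamma$ that satisfy $k\in\partial\gamma$ |
| $w_s(\gamma)$ | $\mu_s\{a:\gamma\in\mathcal C(a)\}=r^\gamma\prod_{k\in\partial\gamma}(1-r_k)$ |

## Appendix B. Proofs

### B.1. Proof of Proposition 1

No unit of $B$ is disturbed exactly when $A\cap\mathcal N(B)=B$, that is, when $B\preceq A$. The weights in $\langle\cdot\rangle$ are positive, so (b) and (c) are equivalent.

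Because the lottery is independent,
$$
\mathbb E[D_j^\bullet(B)\mid j\in B,X]
=\sum_a\sum_{b\ni j}\frac{\mathbb P(A=a,B=b\mid X)}{q_{j,\delta}}\,\mathbb E[D_j^\bullet(b)\mid A=a,X]. \tag{2}
$$
Replacing the last expectation by $\theta_j^\bullet(b,X)$ gives the integrand of $\tau^\bullet(\delta)$.

If $a\cap\mathcal N_j=b\cap\mathcal N_j$, Assumption 1(iv) shows that this expectation equals $\theta_j^\bullet(a,X)=\theta_j^\bullet(b,X)$, which is identified. The remaining terms have total weight $u_j$. This proves (1), and shows that (b) implies both (a) and $\psi^\bullet(B)=\tau^\bullet(\delta)$.

Conversely, fix $\zeta\in\mathbb R$. Whenever $j\in b$ and $b\cap\mathcal N_j\ne A\cap\mathcal N_j$, redefine $Y_{j2}(b)$ as $Y_{j2}(b\setminus j)+\zeta$. This changes no observed outcome and no $Y_{j2}(b)$ with $j\notin b$, and it preserves Assumption 1. The disturbed terms of (2) now contribute $\zeta\langle u_j\rangle$ to $\psi^{DATT}(B)$, and the other terms are unchanged. Thus (a) implies (b). Letting $\zeta$ range over $[\underline\theta,\overline\theta]$ proves sharpness. $\square$

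### B.2. Proof of Theorem 1

For $j\in b\subset\mathcal N_j$,
$$
\mathbb P(A\cap\mathcal N_j=b)=G_j(\delta)\,\delta^{-|b|}\,\mathbb P(B\cap\mathcal N_j=b).
$$
Every coupling therefore satisfies
$$
\mathbb P(B\cap\mathcal N_j=b,\ A\cap\mathcal N_j\ne b)\ge\big(1-G_j(\delta)\delta^{-|b|}\big)_+\,\mathbb P(B\cap\mathcal N_j=b).
$$
Summing over $b$ and dividing by $q_{j,\delta}$ gives the bound.

The bound vanishes exactly when $\delta^i\le G_j(\delta)$ for $i=1,\dots,|\mathcal N_j|$. For $\delta<1$ the binding case is $i=1$, which says $\delta\le\xi_j$. For $\delta>1$ the case $i=|\mathcal N_j|$ fails, since $1-q_k+\delta q_k<\delta$.

On the complete network, a maximal coupling has $\mathbb P(A=B=b)=\min\{\mu_1(b),\mu_\delta(b)\}$ for all $b$. It makes all the inequalities above equalities. $\square$

### B.3. Proof of Theorem 2

We retain components independently, with probabilities that give each small component its CIPS frequency. We then show by interpolation that the retained set is close to $\mu_\delta$ in a transport distance.

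Since $b\preceq a$ means $a\cap\mathcal N(b)=b$, for $\delta\le1$ we have
$$
\Lambda(b):=\frac{\mu_\delta\{a:b\preceq a\}}{\mu_1\{a:b\preceq a\}}
=\frac{\delta^{|b|}}{\prod_{k\in\mathcal N(b)}(1-q_k+\delta q_k)}
\le\prod_{j\in b}\frac{\delta}{G_j(\delta)}. \tag{3}
$$
We also need a standard tree bound and a rearrangement of Russo's formula.

**Lemma 1 (Connected sets).** Suppose $y,v\ge0$ satisfy $y_k\exp\{v(\mathcal N_k\setminus k)\}\le v_k$ for all $k$. Then $\sum_{\gamma\ni k}y^\gamma\le v_k$.

*Proof.* Let $T_k(W)$ be this sum restricted to $\gamma\subset W$. Assign each component of $\gamma\setminus k$ to the first neighbor of $k$ that it contains. This gives
$$
T_k(W)\le y_k\prod_{l\in\mathcal N_k\setminus k}\{1+T_l(W\setminus k)\},
$$
and induction on $|W|$ proves the claim. $\square$

**Lemma 2 (Derivative by components).** For any function $f$ and $A\sim\mu_s$,
$$
s\frac{d}{ds}\mathbb Ef(A)=\mathbb E\sum_{\gamma\in\mathcal C(A)}\{|\gamma|-r(\gamma)\}\nabla_\gamma f(A)-\sum_kr_k\,\mathbb E\big[f(A)-f(A^{(k)})\big].
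$$

*Proof.* Differentiating the product measure gives
$$
\sum_k\sum_{a\not\ni k}r_k\mu_s(a)\{f(a\cup k)-f(a)\}.
$$
Add and subtract $f(a^{(k)})$. We have $r_k\mu_s(a)=(1-r_k)\mu_s(a\cup k)$, and $a^{(k)}$ is $a\cup k$ without the component containing $k$. So the terms $f(a\cup k)-f(a^{(k)})$ give the first sum. The rest give the second, because $a^{(k)}=a$ when $k\in a$. $\square$

The proof of the theorem has five steps. Fix an integer $L\ge1$, and call a connected set *small* if it has at most $L$ units. Put $\ell=\log(1/\delta)$ and let $s\in[\delta,1]$.

**Step 1: consequences of $\delta\le\xi$.** From $\delta\le G_j(\delta)\le e^{-(1-\delta)q(\mathcal N_j)}$ we get $\lambda\le\ell/(1-\delta)$. Hence
$$
r(\mathcal N_j)\le z(\mathcal N_j)\le T:=\frac{\ell}{c(1-\delta)},
$$
and $T\ge1$. Lemma 1 with $y=z/(eT)$ and $v=z/T$ gives, for every $j$,
$$
\sum_{\gamma\text{ small},\ \gamma\cap\mathcal N_j\ne\emptyset}z^\gamma\le K:=(eT)^L. \tag{4}
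$$

Next let $\lambda_j(s)=r(\mathcal N_j)=sG_j'(s)/G_j(s)$. Since $s\lambda_j'(s)=\sum_{k\in\mathcal N_j}r_k(1-r_k)\ge c\lambda_j(s)$,
$$
\ell\ge-\log G_j(\delta)=\int_\delta^1\lambda_j(s)\frac{ds}{s}\ge\lambda_j(\delta)\frac{e^{c\ell}-1}{c}.
$$
Thus $\lambda_j(\delta)\le\bar\lambda:=c\ell/(e^{c\ell}-1)<1$. Counting self-avoiding paths shows that, under $\mu_\delta$, the component of a given treated unit has expected size at most $1/(1-\bar\lambda)$.

Finally,
$$
\frac{d\log w_s(\gamma)}{d\log s}=|\gamma|-r(\gamma)-r(\partial\gamma) \tag{5}
$$
is decreasing in $s$, and $w_\delta(\gamma)\le w_1(\gamma)$ by (3). By concavity, $w_s(\gamma)\ge w_\delta(\gamma)$ on $[\delta,1]$.

**Step 2: interpolation.** Draw $A\sim\mu_s$. Retain each small component $\gamma$ independently with probability $\rho_s(\gamma)=w_\delta(\gamma)/w_s(\gamma)$, and discard all other components. Let $R$ be the retained set and $I_\gamma=\mathbf 1\{\gamma\in\mathcal C(R)\}$. For small $\gamma$, we have $\mathbb EI_\gamma=w_\delta(\gamma)$ at every $s$.

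Fix weights $\omega_j>0$ and define
$$
\operatorname{dist}(b,b')=\sum_{\gamma\in\mathcal C(b)\triangle\mathcal C(b')}\omega(\gamma),
\qquad
\Omega=\sum_j\omega_jq_{j,\delta}=\sum_\gamma\omega(\gamma)w_\delta(\gamma).
$$
Let $f$ be 1-Lipschitz for this metric. Put $F_s(a)=\mathbb E[f(R)\mid A=a]$ and $\Phi(s)=\mathbb Ef(R)$.

The function $F_s(a)$ is affine in each $\rho_s(\gamma)$, and setting $\rho_s(\gamma)=0$ turns it into $F_s(a\setminus\gamma)$. So (5) gives
$$
s\,\partial_sF_s(a)=-\sum_{\gamma\in\mathcal C(a)}\{|\gamma|-r(\gamma)-r(\partial\gamma)\}\nabla_\gamma F_s(a).
$$
Adding the expectation of this to Lemma 2, applied to $F_s$, cancels the terms in $|\gamma|-r(\gamma)$:
$$
s\Phi'(s)=\sum_kr_k\,\mathbb E\Big[\sum_{\gamma\in\mathcal C(R):\,k\in\partial\gamma}\nabla_\gamma f(R)-f(R)+f(R^{(k)})\Big].
$$

From now on, a *family* is a collection of pairwise separated small sets. For a family $\mathcal J$, let $I_{\mathcal J}$ and $\nabla_{\mathcal J}$ be the products of $I_\gamma$ and $\nabla_\gamma$ over its members, and let $W_{\mathcal J}=\bigcap_{\gamma\in\mathcal J}\partial\gamma$. We have $f(R^{(k)})=\prod_\gamma(1-\nabla_\gamma)f(R)$, where the product runs over $\gamma\in\mathcal C(R)$ with $k\in\partial\gamma$. On expanding it, the terms of order zero and one cancel, leaving
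$$
s\Phi'(s)=\sum_{|\mathcal J|\ge2}(-1)^{|\mathcal J|}\,r(W_{\mathcal J})\,\mathbb E[I_{\mathcal J}\nabla_{\mathcal J}f(R)]. \tag{6}
$$

**Step 3: summation by parts.** For small $\eta$, let
$$
J_\eta=z^\eta\rho_s(\eta)\mathbf 1\{A\cap\mathcal N(\eta)=\emptyset\},\qquad V_\eta=I_\eta-J_\eta.
$$
Adding $\eta$ as a retained component multiplies the probability of a realization of $(A,R)$ by $z^\eta\rho_s(\eta)$. Hence, for every function $\phi$,
$$
\mathbb E[I_\eta\,\phi(A\setminus\eta,R\setminus\eta)]=\mathbb E[J_\eta\,\phi(A,R)]. \tag{7}
$$
This is a finite analogue of the Mecke equation (Last and Penrose, 2017). Equivalently,
$$
\mathbb E[V_\eta\,\phi(A,R)]=\mathbb E\big[I_\eta\{\phi(A,R)-\phi(A\setminus\eta,R\setminus\eta)\}\big]. \tag{8}
$$
Removing the retained component $\eta$ leaves $I_{\eta'}$ unchanged for every $\eta'\ne\eta$. It also leaves $J_{\eta'}$ unchanged if $\eta'$ is separated from $\eta$.

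Write a family as $\mathcal J=\mathcal I\cup\{\gamma\}$ with $\gamma\notin\mathcal I$, and put $V_{\mathcal I}=\prod_{\eta\in\mathcal I}V_\eta$. Applying (8) once for each member of $\mathcal I$ gives
$$
\mathbb E[I_{\mathcal J}\nabla_{\mathcal J}f(R)]=\mathbb E[I_\gamma\nabla_\gamma f(R)\,V_{\mathcal I}].
$$
Averaging over the $|\mathcal J|$ choices of $\gamma$ turns (6) into
$$
s\Phi'(s)=\sum_{\gamma\text{ small}}\mathbb E[I_\gamma\nabla_\gamma f(R)\,S_\gamma],
\qquad
S_\gamma=\sum_{\mathcal I}\frac{(-1)^{|\mathcal I|+1}}{|\mathcal I|+1}\,r(W_{\mathcal I\cup\{\gamma\}})\,V_{\mathcal I}. \tag{9}
$$
Here $\mathcal I$ ranges over nonempty families whose members are separated from $\gamma$.

**Step 4: second moment.** We claim that
$$
\mathbb E[I_\gamma S_\gamma^2]\le C_L\,\kappa\,w_\delta(\gamma),\qquad C_L=5L^4K^2Te^{20K^2}. \tag{10}
$$
Expand the square over pairs $(\mathcal I,\mathcal I')$. If every member of $\mathcal I$ is separated from every member of $\mathcal I'$, then (8), applied to any $\eta\in\mathcal I$, gives $\mathbb E[I_\gamma V_{\mathcal I}V_{\mathcal I'}]=0$.

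For the remaining pairs, note that $z^\eta\le K$ by (4). Both $|V_\eta|$ and $V_\eta^2$ are therefore at most $2K(I_\eta+z^\eta)$. By (7), replacing $I_\eta$ by $z^\eta$ in a product of distinct indicators cannot decrease its expectation. Hence
$$
|\mathbb E[I_\gamma V_{\mathcal I}V_{\mathcal I'}]|\le w_\delta(\gamma)\prod_{\eta\in\mathcal I\cup\mathcal I'}4Kz^\eta .
$$

Fix $\mathcal I$. We bound the sum of $r(W_{\mathcal I'\cup\{\gamma\}})\prod_{\eta\in\mathcal I'\setminus\mathcal I}4Kz^\eta$ over the remaining $\mathcal I'$ by making three choices.

1. Choose a member $\eta'$ of $\mathcal I'$ that is not separated from some member of $\mathcal I$. It has weight one if it belongs to $\mathcal I$, and weight $4Kz^{\eta'}$ otherwise. By (4), the total weight is at most $|\mathcal I|(1+4LK^2)\le5LK^2|\mathcal I|$.
2. Choose a unit $k\in W_{\mathcal I'\cup\{\gamma\}}\subset\partial\gamma\cap\partial\eta'$, with weight $r_k$. Since $\gamma$ and $\eta'$ are small and separated, the total weight is at most $L^2\kappa$.
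3. Choose the other members of $\mathcal I'$, all of which meet $\mathcal N_k$. Those in $\mathcal I$ contribute a factor of at most $2^{|\mathcal I|}$. By (4), the rest contribute at most $e^{4K^2}$.

The sum is thus at most $5L^3K^2e^{4K^2}\kappa\,4^{|\mathcal I|}$. Applying (4) once more,
$$
\sum_{\mathcal I}r(W_{\mathcal I\cup\{\gamma\}})\prod_{\eta\in\mathcal I}16Kz^\eta\le r(\partial\gamma)\,e^{16K^2}\le LTe^{16K^2}.
$$
This proves (10).

**Step 5: construction of the policy.** When $I_\gamma=1$, we have $|\nabla_\gamma f(R)|\le\omega(\gamma)$. So (9), (10) and the Cauchy–Schwarz inequality give $|s\Phi'(s)|\le\Omega\sqrt{C_L\kappa}$.

At $s=\delta$, every small component is retained. Step 1 and Markov's inequality then give $|\Phi(\delta)-\int f\,d\mu_\delta|\le\Omega/\{L(1-\bar\lambda)\}$. Consequently,
$$
\Big|\Phi(1)-\int f\,d\mu_\delta\Big|\le\varepsilon_L\Omega,
\qquad
\varepsilon_L=\frac1{L(1-\bar\lambda)}+\ell\sqrt{C_L\kappa}.
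$$

This holds for every 1-Lipschitz $f$. By Kantorovich–Rubinstein duality, the set $R$ obtained at $s=1$ can be coupled with $B\sim\mu_\delta$ so that $\mathbb E\operatorname{dist}(R,B)\le\varepsilon_L\Omega$. Drawing $R$ from $A$ and then $B$ from $R$ defines a $\delta$-policy. A unit whose component in $B$ is also a component of $R$ is undisturbed. Hence
$$
\sum_j\omega_jq_{j,\delta}\,u_j\le\varepsilon_L\sum_j\omega_jq_{j,\delta}.
$$

So far the policy depends on $\omega$. However, the couplings of $\mu_1$ and $\mu_\delta$ form a compact convex set on which each $u_j$ is linear. The minimax theorem therefore gives $\min_B\max_ju_j\le\varepsilon_L$.

Set $\varepsilon_{\delta,c}(\kappa)=\inf_L\varepsilon_L$. The constants $\bar\lambda$ and $C_L$ depend only on $(\delta,c,L)$, so this tends to zero with $\kappa$. $\square$

### B.4. Proof of Theorem 3

**Part (i).** In Lemma 2, telescope $f(a)-f(a^{(k)})$ by removing the components adjacent to $k$ one at a time, in a fixed order. Each resulting term has the form $\nabla_\gamma f(b)$, where $\gamma\in\mathcal C(b)$, $k\in\partial\gamma$, and $\eta=\{k\}\cup(a\setminus b)$ is connected. Its weight is $r_k\mu_s(a)\le\mu_s(b)z^\eta$. Given $(b,\gamma,k)$, the set $\eta$ determines $a$. Collecting terms,
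$$
s\frac d{ds}\int f\,d\mu_s=\sum_b\mu_s(b)\sum_{\gamma\in\mathcal C(b)}h_s(b,\gamma)\nabla_\gamma f(b), \tag{11}
$$
where $h_s$ is continuous in $s$, does not depend on $f$, and satisfies
$$
h_s(b,\gamma)\ge\sum_{j\in\gamma}(1-r_j)-\sum_{k\in\partial\gamma}\sum_{\eta\ni k}z^\eta .
$$

We have $r(\mathcal N_k\setminus k)\le1/e-r_k$, and $e^{-er}\le1-r$ for $r\in[0,1/e]$. Therefore
$$
z_k\exp\{e\,r(\mathcal N_k\setminus k)\}\le ez_k(1-r_k)=er_k .
$$
Lemma 1 with $y=z$ and $v=er$ gives $\sum_{\eta\ni k}z^\eta\le er_k$. It follows that
$$
h_s(b,\gamma)\ge\sum_{j\in\gamma}\{1-r_j-e\,r(\mathcal N_j\setminus j)\}\ge(e-1)\,r(\gamma)\ge0 .
$$

Start a Markov chain at $A\sim\mu_1$. At time $\log(1/s)$, let it remove component $\gamma$ from state $b$ at rate $h_s(b,\gamma)$. By (11), $\mu_s$ solves the forward equation of this finite-state chain, and that solution is unique. The state $B_\delta$ at time $\log(1/\delta)$ thus has law $\mu_\delta$. The states are nested because only whole components are removed.

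**Part (ii).** Choose $\lambda_1$ with $\log\{e/(e-1)\}<\lambda_1<\lambda_0$. Let $P_k$ be the probability that the Erdős–Rényi graph on $k$ vertices with edge probability $\lambda_1/k$ is connected. Stepanov's (1970) theorem implies $P_k^{1/k}\to1-e^{-\lambda_1}$. By Stirling's formula,
$$
\{P_k(k-1)^k/k!\}^{1/k}\to e(1-e^{-\lambda_1})>1 .
$$
Fix a large $k$ with $P_k(k-1)^k/k!>k-1$.

Draw a network on $n$ units with edge probability $\lambda_1/k$. Give every unit the propensity $q=(k-1)/n$, with odds $z=q/(1-q)$. As $n\to\infty$, concentration of the degrees gives $\lambda\to\lambda_1(k-1)/k$ in probability. Let $Q$ be the number of connected $k$-sets. Disjoint $k$-sets induce independent graphs, so Chebyshev's inequality gives $Q/\binom nk\to P_k$ in probability. Hence some realization has $\lambda<\lambda_0$ and $Qz^k>k-1$.

On this network, let $\mathcal E$ consist of the empty set and the connected $k$-sets. If $A\in\mathcal E$ and $B\preceq A$, then $B\in\mathcal E$. Evaluability therefore requires $\mu_\delta(\mathcal E)\ge\mu_1(\mathcal E)$. But
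$$
\mu_\delta(\mathcal E)=\frac{1+Q(\delta z)^k}{(1+\delta z)^n},
\qquad
\frac{d\log\mu_\delta(\mathcal E)}{d\delta}\Big|_{\delta=1}=\frac{Qz^k-(k-1)}{1+Qz^k}>0,
$$
so the requirement fails for all $\delta$ slightly below one.

**Part (iii).** With $\Lambda$ as in (3), define for $b\preceq a$
$$
P(b\mid a)=\sum_{b':\,b\preceq b'\preceq a}(-1)^{|\mathcal C(b')|-|\mathcal C(b)|}\Lambda(b').
$$
By inclusion–exclusion, $\sum_{b:\,b'\preceq b\preceq a}P(b\mid a)=\Lambda(b')$ whenever $b'\preceq a$. Taking $b'=\emptyset$ shows that $P(\cdot\mid a)$ sums to one. Averaging over $a\sim\mu_1$ gives a signed measure that agrees with $\mu_\delta$ on every set $\{b:b'\preceq b\}$. By Möbius inversion, it equals $\mu_\delta$.

It remains to prove $P\ge0$. We adapt the induction behind the Lovász local lemma (see Scott and Sokal, 2005). Fix $a$, and identify subcollections of $\mathcal C(a)$ with their unions. For disjoint $\mathcal B,\mathcal D\subset\mathcal C(a)$, put
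$$
Z(\mathcal B,\mathcal D)=\sum_{\mathcal F\subset\mathcal D}(-1)^{|\mathcal F|}\Lambda(\mathcal B\cup\mathcal F).
$$
Then $P(b\mid a)=Z(\mathcal C(b),\mathcal C(a)\setminus\mathcal C(b))$. For $\gamma\in\mathcal C(a)\setminus(\mathcal B\cup\mathcal D)$,
$$
Z(\mathcal B,\mathcal D\cup\{\gamma\})=Z(\mathcal B,\mathcal D)-Z(\mathcal B\cup\{\gamma\},\mathcal D).
$$

Let $y=1/(d^2+1)$. We show by induction on $|\mathcal D|$ that, for all admissible $\mathcal B$ and $\gamma$,
$$
Z(\mathcal B,\mathcal D)>0,\qquad Z(\mathcal B\cup\{\gamma\},\mathcal D)\le yZ(\mathcal B,\mathcal D).
$$
For $\mathcal D'\subset\mathcal D$, the recursion and the claim for smaller collections give
$$
(1-y)^{|\mathcal D\setminus\mathcal D'|}Z(\mathcal B,\mathcal D')\le Z(\mathcal B,\mathcal D)\le Z(\mathcal B,\mathcal D'). \tag{12}
$$
Taking $\mathcal D'=\emptyset$ proves positivity.

Now let $\mathcal D'$ consist of the $\eta\in\mathcal D$ with $\mathcal N(\eta)\cap\mathcal N(\gamma)=\emptyset$. Every other member of $\mathcal D$ contains a unit at distance two from $\gamma$, so $|\mathcal D\setminus\mathcal D'|\le d^2|\gamma|$. For $\mathcal F\subset\mathcal D'$, (3) shows that the ratio $\Lambda(\mathcal B\cup\{\gamma\}\cup\mathcal F)/\Lambda(\mathcal B\cup\mathcal F)$ does not depend on $\mathcal F$. It is at most $\Lambda(\gamma)\le(y/e)^{|\gamma|}$. Using (12) twice,
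$$
Z(\mathcal B\cup\{\gamma\},\mathcal D)
\le(y/e)^{|\gamma|}Z(\mathcal B,\mathcal D')
\le\big\{(y/e)(1-y)^{-d^2}\big\}^{|\gamma|}Z(\mathcal B,\mathcal D).
$$
Since $(1-y)^{-d^2}\le e$, the right-hand side is at most $yZ(\mathcal B,\mathcal D)$. The same argument covers $\mathcal D=\emptyset$, where (12) is trivial, so the induction is complete. $\square$
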